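# A Characterization of Data-Oblivious Hypothesis Sampling for Norm-Constrained Classes based on Linear Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when Random Hypothesis Subspace Sampling (RHSS) can match data-dependent features without seeing the data. We consider linear combinations of $N$ base models with coefficients in a symmetric convex body, and data on which this class has Kolmogorov widths $d_j\le j^{-\alpha}$ for all $j\ge1$, where $\alpha>1/2$. Guarantees must hold uniformly over the base models and over such data. We show that they are governed by one number $\kappa$, which equals, up to constants, the distortion of linearly embedding the dual norm into $\ell_{3/4}$.

On the positive side, $k$ independent hypotheses from one fixed distribution approximate the whole class with error $O(\kappa k^{-\alpha})$. On the negative side, if $\kappa$ exceeds a polynomial in $k$, every sampling distribution has constant error on some admissible data set. If $\kappa$ exceeds a polynomial in $k$ times $81^{\log^*N}$, the same holds for every data-oblivious map into $k$ real features, however nonlinear. Thus, apart from the iterated logarithm, either RHSS attains the rate $k^{-\alpha}$ or no oblivious feature map converges uniformly. For $\ell_q$-bounded coefficients the transition is at $q=2$.

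## 1. Introduction

A randomized learner draws $k$ features at random and fits only a linear model on top of them. Random Fourier features (Rahimi & Recht, 2008) do this for kernel machines, and random vector functional links (Igelnik & Pao, 1995) do it for networks. Cao & Lan (2022) proposed a recipe for any model, called RHSS, in which the features are random members of the hypothesis class itself.

Their error bound assumes that the sampled subspace is evenly spread over a Grassmannian, and its exponent deteriorates with the number of training instances. They observed that RHSS competes with specialized methods in practice, and left the theoretical gap open. Behind this gap lie two questions. For which classes can hypotheses drawn without seeing the data do as well as features tailored to the data? And when they cannot, would a cleverer kind of random feature succeed?

We answer the first question for norm-constrained combinations of base models, and the second up to an iterated logarithm. We take *model-agnostic* literally: the sampler knows the constraint on the coefficients, and must work for every choice of base models and data. The benchmark is the Kolmogorov width $d_k$, the error of the best $k$ features chosen with full knowledge of the input distribution.

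The answer depends on a number $\kappa$ that measures how well the dual of the constraint norm embeds into $\ell_{3/4}$. Consider data with $d_j\le j^{-\alpha}$ for $j\ge1$, where $\alpha>1/2$. If $\kappa$ is bounded, RHSS attains the error $O(k^{-\alpha})$, with no logarithmic loss and no dependence on the number $N$ of base models. One sampling distribution serves all data, all $k$ and all such $\alpha$. If $\kappa$ is unbounded, no sampling distribution converges uniformly.

Our main contribution extends this converse to arbitrary feature maps. For large $\kappa$, we construct two tight clusters that no $k$ oblivious features can linearly separate, although two data-dependent features approximate the whole class on them. The features may be discontinuous, unbounded and dependent, and the fitted weights are unrestricted. This generality costs a larger power of $k$ and a factor $81^{\log^*N}$. The clusters may also lie far from the origin compared with the distance between them.

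The characterization also tells one how to sample. Gaussian coefficients suit Euclidean constraints. Box constraints are handled by Cauchy coefficients, while i.i.d. coefficients from any fixed centered law of finite variance fail. Under an $\ell_1$ constraint, every oblivious method needs $N^{\Omega(1)}$ features.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 contains the analysis. Sections 5 and 6 apply it to specific models and sampling distributions, and Section 7 concludes.

## 2. Related Work

### 2.1. Random Features

Bach (2017), Rudi & Rosasco (2017) and Avron et al. (2017) obtain near-optimal feature counts for kernel classes by sampling from leverage scores, which depend on the input distribution. The revised analysis of RHSS (Cao & Lan, 2026) keeps the Grassmannian assumption and gives a squared error of order $k^{-2/(n-1)}$ on $n$ instances. Our sampler ignores the input distribution, and our classes need not be Hilbert balls.

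The classical lower bounds for fixed features (Barron, 1993; Kamath et al., 2020) exhibit distributions on which the class has large width, so even data-dependent features fail. Yang et al. (2012) compare one data-dependent method with one oblivious method. Our lower bound concerns data of small width and holds for all oblivious methods.

### 2.2. Random Projection

Gaussian projections nearly capture the dominant subspace of any matrix with rapidly decaying singular values (Halko et al., 2011). Hinrichs et al. (2021) prove that, for ellipsoids with semi-axes $j^{-\alpha}$, Gaussian information is rate-optimal when $\alpha>1/2$ and useless otherwise. This is the closest earlier result, and it contains the Euclidean case of our upper bound. We determine the norms for which such a theorem can hold. Our upper bound combines the small-ball method (Mendelson, 2015) with a head and tail decomposition like theirs.

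### 2.3. Sketching

Stable projections were introduced to sketching by Indyk (2006) and used for subspace embeddings by Sohler & Woodruff (2011). Building on Aharoni et al. (1985), Andoni et al. (2018) prove that a norm has short distance sketches exactly when it embeds into $\ell_{1-\varepsilon}$. We borrow their invariant and the idea of turning non-embeddability into a Poincaré inequality. Their theorem counts bits. It does not constrain real-valued features, since one such feature can encode the entire input. Our argument uses the linearity of the fitted model instead.

### 2.4. Private Optimization

We need a stable way to round distributions on $\mathbb R^k$. We adapt the recursion on interval lengths of Beimel et al. (2016), and the coordinatewise selection of Beimel et al. (2019), from quasi-concave objectives to objectives with many peaks. The iterated logarithm in our bound comes from this recursion.

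## 3. The Model-Agnostic Learning Framework

Let $\phi_1,\dots,\phi_N$ be real-valued base models, such as kernel functions, neurons or trees. Let $B\subset\mathbb R^N$ be compact, convex and symmetric, with nonempty interior. The hypothesis class is
$$H=\Big\{\sum\nolimits_{i=1}^N\beta_i\phi_i:\ \beta\in B\Big\}.$$
We identify an instance with its vector $x\in\mathbb R^N$ of base predictions, and a hypothesis with the function $h(x)=\langle\beta,x\rangle$. Let $X$ be $\mathbb R^N$ with the norm $\|x\|=\max_{h\in H}h(x)$. Since the base models are arbitrary, any point of $X$ can occur. For one particular family of base models the instances may fill only part of $X$. Our upper bound then still applies, but our lower bounds need not.

Let $P$ be a distribution on $X$ with finite second moment, and let $\|\cdot\|_P$ be the norm of $L_2(P)$. A *data set* is the uniform distribution on a finite list. The Kolmogorov widths are
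$$d_j(P)=\min_{W\subseteq L_2(P),\ \dim W\le j}\ \max_{h\in H}\ \min_{f\in W}\|h-f\|_P .$$
We write $\mathcal P_\alpha$ for the set of all $P$ with $d_j(P)\le j^{-\alpha}$ for every $j\ge1$.

An *oblivious map with $k$ features* is a random Borel map $\Phi:X\to\mathbb R^k$, jointly measurable in the input and the randomness. Its law may depend on $B$, $k$ and $\alpha$, but not on the data. Its root mean square errors are
$$er(\Phi,P,h)=\inf_{a\in\mathbb R^k}\|h-\langle a,\Phi\rangle\|_P,\qquad er(\Phi,P)=\sup_{h\in H}er(\Phi,P,h).$$
We always have $er(\Phi,P)\ge d_k(P)$, even if $\Phi$ is allowed to depend on $P$.

**Definition 3.1.** An oblivious map *fails on $\mathcal P_\alpha$* if there are a data set $P\in\mathcal P_\alpha$ and a target $h\in H$ such that $er(\Phi,P,h)\ge1/6$ with probability at least $0.9$.

RHSS is the oblivious map $\Phi=(g_1,\dots,g_k)$ of Framework 1. Each $g_i$ can be rescaled into $H$ without changing the span.

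> **Framework 1** RHSS (Cao & Lan, 2022) with an oblivious sampling distribution
>
> **Input:** a distribution $D$ on $\mathbb R^N$, labeled data, an integer $k$.
>
> 1. Draw coefficient vectors $g_1,\dots,g_k$ independently from $D$.
> 2. Fit the labels by least squares on the features $g_1(x),\dots,g_k(x)$.
>
> **Output:** the fitted model $f=\sum_i a_ig_i$.

A good $D$ should distinguish long vectors from short ones. Put $w(t)=\min\{1,|t|\}$ and $F(y)=\mathbb E_{g\sim D}\,w(g(y))$.

**Definition 3.2.** The distribution $D$ is *$K$-calibrated* if
$$F(y)\ge\tfrac14\ \text{ whenever }\|y\|\ge1,\qquad F(y)\le\tfrac1{40}\ \text{ whenever }\|y\|\le 1/K .$$
The *sampling distortion* $\kappa$ of $H$ is the infimum of all $K$ for which such a $D$ exists.

No moments of $D$ are required. Since $w(st)\le s\,w(t)$ for $s\ge1$, calibration implies
$$F(y)\le\max\{1,K\|y\|\}/40\le(1+K\|y\|)/40\quad\text{for all }y.\tag{1}$$

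## 4. Theoretical Analysis

We first collect the tools, with proofs in the appendix. We then prove the main result and discuss its implications.

Throughout, $C$ and $c$ denote positive universal constants, and $C_\alpha$ depends only on $\alpha$. Euclidean norms are written $|\cdot|$. The number $\log^*N$ counts how many times $\log_2$ must be applied to $N$ to reach a value at most $1$.

### 4.1. Preliminaries

We use two standard inequalities. The *VC inequality* says that, over a class of sets of VC dimension $v\ge1$, the expected largest gap between probabilities and their frequencies in $n$ independent draws is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). We apply it only to halfspaces and unions of two halfspaces. In $\mathbb R^k$ these classes have VC dimension $O(k)$, and suprema over them can be taken over countable subfamilies. The *truncation inequality* says that every real random variable $\xi$ satisfies
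$$\Pr\{|\xi|>2/s\}\le2\sup_{|t|\le s}\mathbb E(1-\cos t\xi)\qquad(s>0).\tag{2}$$
We also use $1-\cos t\le2w(t)$, and $\mathbb E\,w(\gamma)>0.63$ for $\gamma\sim N(0,1)$.

The first lemma identifies $\kappa$. Let $c_p(X)$ be the infimum of all $K$ for which some linear $T:X\to\ell_p$ satisfies $\|x\|\le\|Tx\|_p\le K\|x\|$.

**Lemma 4.1.** *We have $10\le\kappa\le40\sqrt N$ and $c\,c_{3/4}(X)\le\kappa\le C\,c_{3/4}(X)$. If $X=\ell_p^N$ with $1\le p\le2$, then i.i.d. coefficients with characteristic function $e^{-|t|^p}$ are $C$-calibrated.*

When $\kappa$ is large, there is a very short noise vector that disturbs every linear function about as much as a unit signal does.

**Lemma 4.2.** *Let $\varepsilon=200/\kappa$, $\delta=10^{-3}$ and $b=1280/\delta$. There are random vectors $x,Y\in X$ with $\|x\|=1$, $\|Y\|\le\varepsilon$ and $\Pr\{Y=0\}\ge1/2$ such that*
$$\mathbb E\big(1-\cos g(x)\big)\le\delta+b\,\mathbb E\big(1-\cos g(Y)\big)\quad\text{for all }g\in\mathbb R^N.\tag{3}$$

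For distributions on $\mathbb R^k$, define
$$\Delta(\mu,\mu')=\sup_S\,\big(\mu(S)-\mu'(S)\big),$$
where $S$ ranges over closed halfspaces. This is symmetric, because the complement of $S$ is an increasing union of closed halfspaces. It also satisfies the triangle inequality. On an equal mixture of $\mu$ and $\mu'$, every halfspace classifier has error at least $(1-\Delta(\mu,\mu'))/2$.

The next lemma says that one more noise step is nearly invisible to linear classifiers, whatever the features are.

**Lemma 4.3.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. in $X$ with $\Pr\{Y=0\}\ge1/2$, and let $U$ be independent of them. Put $Z=U+Y_1+\dots+Y_{A-1}$. For a Borel map $\Phi:X\to\mathbb R^k$, let $\mu_z$ be the law of $\Phi(z+Z)$. Then, for every $z$,*
$$\mathbb E_Y\,\Delta(\mu_z,\mu_{z+Y})\le C\sqrt{k/A}.$$

The last lemma converts $\Delta$ into a distance to which Fourier analysis applies. We fix $\theta=1/100$.

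**Lemma 4.4.** *Let $\mu_1,\dots,\mu_M$ be distributions on $\mathbb R^k$ and let $0<\eta\le\theta$. There are probability vectors $p_1,\dots,p_M$ on a common finite set such that, for all $i,j$:*

*(i) $\|p_i-p_j\|_1\le\Lambda\,(\Delta(\mu_i,\mu_j)+\eta)$, where $\Lambda=C\,8^{\log^*M}k^7\log^2(k/\eta)$;*

*(ii) if $\Delta(\mu_i,\mu_j)>5\theta$, then $p_i$ and $p_j$ have disjoint supports.*

### 4.2. Main Results

**Theorem 4.5.** *Let $H$ have sampling distortion $\kappa$, and let $\alpha>1/2$.*

*(a) There is a distribution $D$, depending only on $B$, such that for every $k\ge C$ and every $P\in\mathcal P_\alpha$, RHSS satisfies*
$$er(\Phi,P)\le C_\alpha\,\kappa\,k^{-\alpha}$$
*with probability at least $1-e^{-k/512}$.*

*(b) If $\kappa\ge C_\alpha\,k^{\alpha+17}\,81^{\log^*N}$, then every oblivious map with $k$ features fails on $\mathcal P_\alpha$.*

*(c) If $\kappa\ge C_\alpha\,k^{\alpha+1/2}$, then every linear oblivious map with $k$ features fails on $\mathcal P_\alpha$. This includes RHSS with any $D$.*

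Parts (a) and (b) follow from the next two theorems.

**Theorem 4.6.** *Let $D$ be $K$-calibrated, let $r\ge1$ be an integer, and let $k\ge Cr$. For every $P$, with probability at least $1-e^{-k/512}$, RHSS satisfies*
$$er(\Phi,P)\le(K+1)\sum_{i\ge0}2^{i/2}\,d_{2^ir}(P).\tag{4}$$

*Proof.* Fix any $\tau$ larger than the sum in (4). It suffices to prove the bound $(K+1)\tau$ and then let $\tau$ decrease. There are four steps.

*Step (i): Dualize.* Let $L\subseteq L_2(P)$ be the finite-dimensional space of linear functions. Define $u:L\to X$ by $uv=\mathbb E_P[v(x)x]$, so that $g(uv)=\langle g,v\rangle_P$. For every subspace $W\subseteq L$,
$$\max_{h\in H}\min_{f\in W}\|h-f\|_P=\max\{\|uv\|:\ v\in L,\ v\perp W,\ \|v\|_P\le1\}.\tag{5}$$
Let $W_i$ attain $d_{2^ir}(P)$. By projecting, we may take $W_i\subseteq L$. Put $E_i=W_0+\dots+W_i$, which equals $L$ for large $i$. Let $\Pi$ be the orthogonal projection onto $E_0$, and put $u'=u(I-\Pi)$. By (5), $\|u'\|\le\tau$.

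The space $E_{i+1}\ominus E_i$ has dimension at most $2^{i+1}r$, and $u$ has norm at most $d_{2^ir}(P)$ on it. Hence a standard Gaussian vector $\gamma\in L$ satisfies
$$\mathbb E\|u'\gamma\|\le\sqrt{2r}\,\tau.\tag{6}$$

*Step (ii): Bound the tail.* For $g\sim D$, put $\xi=(I-\Pi)g/(K\tau)\in L$. By (1) and (6),
$$0.63\Pr\{\|\xi\|_P>\sqrt r\}\le\mathbb E\,w\Big(\frac{\langle\xi,\gamma\rangle_P}{\sqrt r}\Big)=\mathbb E\,F\Big(\frac{u'\gamma}{K\tau\sqrt r}\Big)\le\frac{1+\sqrt2}{40}.$$
So $\Pr\{\|\xi\|_P>\sqrt r\}\le1/10$. Let $\bar\xi=\xi\,\mathbf 1\{\|\xi\|_P\le\sqrt r\}$. For $\|v\|_P\le1$ we have
$$\mathbb E\,w(\langle\bar\xi,v\rangle_P)\le F\big(u'v/(K\tau)\big)\le1/40 .$$
Let $\xi_i$ correspond to $g_i$, and define
$$S_1=\sup_{\|v\|_P\le1}\frac1k\sum_{i=1}^kw(\langle\xi_i,v\rangle_P).$$
Symmetrization with random signs $t_i$ and the contraction principle give
$$\mathbb ES_1\le\frac1{10}+\frac1{40}+\frac2k\,\mathbb E\Big\|\sum_it_i\bar\xi_i\Big\|_P\le\frac18+2\sqrt{r/k}.$$

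*Step (iii): Bound the head.* Define
$$S_2=\sup_{y\in u(E_0)}\Big(F(y)-\frac1k\sum_{i=1}^kw(g_i(y))\Big).$$
We have $w(g(y))=\int_0^1\mathbf 1\{|g(y)|>s\}\,ds$ and $\dim u(E_0)\le r$. The VC inequality therefore gives $\mathbb ES_2\le C\sqrt{r/k}$.

*Step (iv): Combine the bounds.* For $k\ge Cr$ we have $\mathbb E(S_1+S_2)\le3/16$. Changing one $g_i$ changes $S_1+S_2$ by at most $2/k$. By McDiarmid's inequality, $S_1+S_2<1/4$ with probability at least $1-e^{-k/512}$.

On this event, let $v\in L$ with $\|v\|_P\le1$ be orthogonal to $g_1,\dots,g_k$, and put $y=u\Pi v/(K\tau)$. Then $g_i(y)=-\langle\xi_i,v\rangle_P$ for all $i$, so $F(y)\le S_1+S_2<1/4$. Calibration forces $\|y\|<1$. Thus $\|uv\|\le K\tau+\tau$, and (5) completes the proof. □

**Theorem 4.7.** *For every $X$ and $k$, there is a random data set made of two clusters*
$$z+Z_1,\dots,z+Z_m\qquad\text{and}\qquad z+x+Z'_1,\dots,z+x+Z'_m,$$
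*where $m\le Ck$, $\|z\|\le CN$, $\|x\|=1$ and*
$$\|Z_i\|,\ \|Z_i'\|\le\rho:=C\,k^{17}\,81^{\log^*N}/\kappa,$$
*with the following property. For every Borel map $\Phi:X\to\mathbb R^k$, with probability at least $0.9$, every halfspace classifier on the features $\Phi$ assigns at least $45\%$ of the points to the wrong cluster.*

*Proof.* We build the data, turn $\Phi$ into a square-integrable function $G$, apply (3) to the spectrum of $G$, and pass to a finite sample.

*Step (i): Construct the data.* Take $x,Y,\varepsilon,\delta,b$ from Lemma 4.2. By Lemma 4.1, $5/\sqrt N\le\varepsilon\le20$. Set
$$R=10^4bN,\qquad \eta=c_0\,k^{-8}\,9^{-\log^*N},\qquad A=\lceil Ck/\eta^2\rceil,$$
where the universal constant $c_0\le\theta$ is chosen below. Let $z$ be uniform in the ball $\Omega\subset X$ of radius $R$, and let $U$ be uniform in the ball of radius $\varepsilon$. Put $Z=U+Y_1+\dots+Y_{A-1}$, and let the $Z_i,Z_i'$ be copies of $Z$. All these draws are independent, and none depends on $\Phi$. We have $\|Z\|\le A\varepsilon\le\rho$.

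Now fix $\Phi$, and let $\mu_z$ be the law of $\Phi(z+Z)$ for given $z$. Lemma 4.3 and the choice of $A$ give
$$\mathbb E_Y\Delta(\mu_z,\mu_{z+Y})\le\eta\quad\text{for all }z.\tag{7}$$

*Step (ii): Round the feature distributions.* The total variation distance between $U$ and $U+y$ is at most $N\|y\|/\varepsilon$. Hence $\Delta(\mu_z,\mu_{z'})\le N\|z-z'\|/\varepsilon$. Choose an $(\eta\varepsilon/N)$-net of $\Omega$ of size $M\le(1+2RN/(\eta\varepsilon))^N$, and apply Lemma 4.4 to the laws at the net points. Since $\log^*M\le\log^*N+\log^*(1/\eta)+C$,
$$\Lambda\le C\,8^{\log^*N}k^7\log^3(k/\eta),\qquad\text{so}\qquad\Lambda\eta\le Cc_0\log^3(1/c_0).$$
Choose $c_0$ so that $4b\Lambda\eta\le0.004$.

For $z\in\Omega$, let $p_z$ be the probability vector of the nearest net point, with ties broken in a fixed order. For $z,z'\in\Omega$,
$$\|p_z-p_{z'}\|_1\le\Lambda\big(\Delta(\mu_z,\mu_{z'})+3\eta\big),\tag{8}$$
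and the two supports are disjoint if $\Delta(\mu_z,\mu_{z'})>7\theta$. Taking square roots coordinatewise, define
$$G(z)=\sqrt{p_z/\mathrm{vol}(\Omega)}\ \text{ for }z\in\Omega,\qquad G(z)=0\ \text{ otherwise}.$$
Then $\int|G|^2=1$.

*Step (iii): Compare signal and noise.* Put $\mathcal E(y)=\int|G(z+y)-G(z)|^2dz$. By Plancherel's theorem, $\mathcal E(y)=2\int(1-\cos g(y))\,d\sigma(g)$ for a probability measure $\sigma$ that does not depend on $y$. Integrating (3) against $\sigma$ gives
$$\mathbb E\,\mathcal E(x)\le2\delta+b\,\mathbb E\,\mathcal E(Y).\tag{9}$$
We have $|\sqrt p-\sqrt{p'}|^2\le\|p-p'\|_1$. Also, the symmetric difference of $\Omega$ and $\Omega-Y$ has volume at most $(2N\varepsilon/R)\,\mathrm{vol}(\Omega)$. With (7) and (8), this gives
$$\mathbb E\,\mathcal E(Y)\le4\Lambda\eta+40N/R.$$
On the other hand, if $z\in\Omega$ and $\Delta(\mu_z,\mu_{z+x})>7\theta$, then $G(z+x)$ is orthogonal to $G(z)$. In that case $|G(z+x)-G(z)|^2\ge1/\mathrm{vol}(\Omega)$. Therefore (9) yields
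$$\Pr_{z,x}\{\Delta(\mu_z,\mu_{z+x})>7\theta\}\le\mathbb E\,\mathcal E(x)\le0.002+0.004+0.004=0.01 .$$

*Step (iv): Sample the clusters.* Take $m=Ck$. By the VC and Markov inequalities, with probability at least $0.99$ the empirical feature laws of the two clusters are within $\theta$ of $\mu_z$ and $\mu_{z+x}$. With probability at least $0.98$ they are therefore within $9\theta<0.1$ of each other. Every halfspace classifier then has error at least $0.45$. □

*Proof of Theorem 4.5.* For (a), take a $2\kappa$-calibrated $D$ and $r=\lfloor k/C\rfloor$. On $\mathcal P_\alpha$, the sum in (4) is at most $r^{-\alpha}/(1-2^{1/2-\alpha})$.

For (b), the assumption ensures $\rho\le\min\{1/6,(2m)^{-\alpha}\}$ in Theorem 4.7. Let $P$ be the data set given there. Every $h\in H$ is within $\rho$ in $L_2(P)$ of the function $\bar h$ that equals $h(z)$ on the first cluster and $h(z+x)$ on the second. Hence $d_1\le1/2+\rho$, $d_j\le\rho$ for $j\ge2$, and $d_j=0$ for $j\ge2m$. So $P\in\mathcal P_\alpha$.

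Choose $h\in H$ with $h(x)=1$, and suppose the event of Theorem 4.7 holds. Thresholding any $f=\langle a,\Phi\rangle$ at $h(z)+1/2$ misclassifies at least $45\%$ of the points, and $|f-\bar h|\ge1/2$ at each of them. Thus
$$\|f-h\|_P\ge\tfrac12\sqrt{0.45}-\rho\ge\tfrac16 .$$
By Fubini's theorem, some fixed realization of the data set has this property with probability at least $0.9$ over $\Phi$.

Part (c) is proved in Appendix E. □

#### 4.2.1. Implications of Theorem 4.5

Consider a family of bodies $B$ of varying dimension, and fix $\alpha>1/2$. Parts (a) and (c) give an exact dichotomy for RHSS. If the dual norms embed into $\ell_{3/4}$ with bounded distortion, the error is $O(k^{-\alpha})$ uniformly over the family. Otherwise no number of sampled hypotheses suffices for the whole family. There are no intermediate rates.

Parts (a) and (b) show that any oblivious method with a weak guarantee can be replaced by RHSS with a strong one.

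**Corollary 4.8.** *Suppose that, for some $\alpha_0>1/2$, some oblivious map with $k_0$ features does not fail on $\mathcal P_{\alpha_0}$. Then there is one distribution $D$ such that, for all $\alpha>1/2$, $k\ge C$ and $P\in\mathcal P_\alpha$, RHSS satisfies*
$$er(\Phi,P)\le C_\alpha C_{\alpha_0}\,k_0^{\alpha_0+17}\,81^{\log^*N}\,k^{-\alpha}$$
*with probability at least $1-e^{-k/512}$.*

*Proof.* Part (b) bounds $\kappa$. Substitute this bound into part (a). □

The threshold $1/2$ cannot be lowered for any norm, even with nonlinear features. The following is proved in Appendix F.

**Proposition 4.9.** *For $0<\alpha<1/2$ and $k\ge1$, there is $N_0(\alpha,k)$ such that, for every body $B$ of dimension $N\ge N_0$, every oblivious map with $k$ features fails on $\mathcal P_\alpha$.*

Two limits of part (b) should be stated. First, it leaves open the families in which $\kappa$ is unbounded but is $O(81^{\log^*N})$. Second, its clusters lie at distance up to $CN$ from the origin, which $\mathcal P_\alpha$ permits. They can be scaled into the unit ball, but the error and the widths then shrink by the same factor. We do not claim constant error for data confined to the unit ball. Part (c) has neither limit.

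#### 4.2.2. Extension to Generalization Error

Theorem 4.6 holds for populations as well as data sets. Suppose that $n$ labeled instances are i.i.d. with inputs from $P\in\mathcal P_\alpha$, where $\alpha>1/2$. Suppose also that the regression function $h$ lies in $H$, that $|h|\le T$ almost surely, and that the conditional variance of the label is at most $T^2$.

For any fixed space $V$ of dimension at most $k$, the least squares fit truncated to $[-T,T]$ has expected squared error at most $CT^2k(1+\log n)/n+8\min_{f\in V}\|f-h\|_P^2$ (Györfi et al., 2002, Theorem 11.3). Combining this with part (a) gives the following.

**Corollary 4.10.** *Under these assumptions and for $k\ge C$, with probability at least $1-e^{-k/512}$ over the hypotheses sampled as in Theorem 4.5(a), the truncated RHSS model $f$ satisfies*
$$\mathbb E\|f-h\|_P^2\le CT^2\,\frac{k(1+\log n)}n+C_\alpha\kappa^2k^{-2\alpha}.$$

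For bounded $\kappa$ and $T$, balancing the two terms gives the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$.

## 5. Applications

Let $H_q$ be the class whose body is the unit ball of $\ell_q^N$. Then $X=\ell_p^N$, where $1/p+1/q=1$. Fix $\alpha>1/2$.

### 5.1. Kernel Models

For $q\ge2$, Lemma 4.1 and Theorem 4.6 show that i.i.d. $p$-stable coefficients give error $C_\alpha k^{-\alpha}$ on $\mathcal P_\alpha$, whatever the base models and their number.

The unit ball of a kernel space on a finite domain is $H_2$, with an orthonormal basis as base models. The sampled hypotheses are then Gaussian process paths. Rahimi & Recht (2009) study the classes defined by $|\beta_i|\le\pi_i$, where $\pi$ is a prior on base models. After rescaling the base models, these are $H_\infty$, so Cauchy coefficients with scales $\pi_i$ attain the rate. These statements count features. Evaluating one sampled hypothesis may still involve all $N$ base models.

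### 5.2. Networks

For $q<2$ the conclusion reverses. Let $D$ be $K$-calibrated. The coordinate vectors $e_i$ have norm one, so
$$\mathbb E\,w(|g|/\sqrt N)\ge\frac1N\sum_iF(e_i)\ge\frac14 .$$
Let $\gamma$ be standard Gaussian in $\mathbb R^N$. From $w(st)\ge w(s)w(t)$ and (1),
$$\frac{0.63}4\le\mathbb E\,F(\gamma/\sqrt N)\le\frac{1+K\,\mathbb E\|\gamma\|_p/\sqrt N}{40}.$$
Thus $\kappa\ge5\sqrt N/\mathbb E\|\gamma\|_p$. This is at least $cN^{1/q-1/2}/\sqrt p$ for $1<q<2$, and at least $c\sqrt{N/\log(2N)}$ for $q=1$. By Theorem 4.5(b), every oblivious map needs a positive power of $N$ features. For $q=1$ and large $N$, all maps with $k\le N^{1/(2\alpha+35)}$ fail.

The same bound holds for a nonlinear class. Consider ReLU networks of any depth on inputs in $\ell_\infty^N$, with arbitrary biases and with incoming weights of $\ell_1$ norm at most one at every unit. These networks are 1-Lipschitz, and on any bounded set they realize all of $H_1$. The proof of part (b) uses only these two facts about the class. So no oblivious random architecture with this many outputs can adapt to all data on which the network class has small widths.

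### 5.3. Decision Trees

Fix a finite hierarchical partition of the input space. Consider the tree models whose value changes by at most a prescribed amount $\pi_v$ on entering each node $v$. This is $H_\infty$, with base models $\pi_v\mathbf 1_v$. Trees with independent Cauchy increments therefore give error $C_\alpha k^{-\alpha}$ on $\mathcal P_\alpha$, regardless of depth and branching.

Choosing the splitting coordinate is different. For $X=\ell_\infty^N$, large $N$ and $k\le N^{1/35}$, the clusters of Theorem 4.7 have radius at most $1/6$. A single stump separates them. Yet, with probability $0.9$, every thresholded linear combination of $k$ data-independent trees misclassifies at least $45\%$ of the points. Trees whose splits or leaves are fitted to the data, such as those in RHSS-Tree, are outside this bound.

## 6. Sensitivity to the Sampling Distribution

Cao & Lan (2022) found little empirical difference between Gaussian, uniform, Laplace and Bernoulli coefficients. For box constraints, all four fail in the worst case, whereas Cauchy coefficients succeed.

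**Proposition 6.1.** *Fix $k$, $\alpha>0$ and a law with mean zero and variance one. For all sufficiently large $N$, RHSS with i.i.d. coefficients from this law fails on $\mathcal P_\alpha$ for the class $H_\infty$.*

*Proof.* Write $f=\sum_ja_jg_j$. By the law of large numbers, there is $m$, independent of $N$, such that with probability at least $0.95$,
$$\frac1m\sum_{i\le m}f(e_i)^2\ge|a|^2/4\quad\text{for all }a .$$
Let $x=(1/N,\dots,1/N)$. Since $\mathbb E\sum_jg_j(x)^2=k/N$, with probability at least $0.95$ we have $|f(x)|\le|a|\sqrt{20k/N}$ for all $a$.

Put $\rho=\min\{1/4,m^{-\alpha}\}$. If $N\ge\max\{m,80k/\rho^2\}$, the two events imply $f(x)^2\le\frac1m\sum_{i\le m}f(\rho e_i)^2$ for all $f$ in the span. Apply Lemma E.1 with $y_i=\rho e_i$. □

## 7. Conclusion

For norm-constrained combinations of arbitrary base models, one embedding constant decides whether oblivious hypothesis sampling attains the rate $k^{-\alpha}$, $\alpha>1/2$, of data-dependent features. When it does not, no other oblivious feature map converges uniformly, apart from a window of size $81^{\log^*N}$ in that constant. In this sense RHSS is a complete method for model-agnostic oblivious learning. It remains open whether the window can be closed, and what the best power of $k$ in Theorem 4.7 is.

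## References

Aharoni, I., Maurey, B., and Mityagin, B. S. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 52, 1985.

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47(3), 2018. arXiv:1411.2577.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39(3), 1993.

Basu, S., Pollack, R., and Roy, M.-F. On the Betti numbers of sign conditions. *Proc. Amer. Math. Soc.*, 133(4), 2005.

Beimel, A., Nissim, K., and Stemmer, U. Private learning and sanitization: Pure vs. approximate differential privacy. *Theory of Computing*, 12, 2016.

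Beimel, A., Moran, S., Nissim, K., and Stemmer, U. Private center points and learning of halfspaces. In *COLT*, 2019.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. *Oriented Matroids*. Cambridge University Press, 1999.

Cao, Y. and Lan, C. A model-agnostic randomized learning framework based on random hypothesis subspace sampling. In *ICML*, 2022.

Cao, Y. and Lan, C. A model-agnostic randomized learning framework based on random model ensemble. arXiv:2612.22256, 2026.

Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci.*, 39, 1953.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

Hinrichs, A., Krieg, D., Novak, E., Prochno, J., and Ullrich, M. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, 374, 2021. arXiv:1901.06639.

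Igelnik, B. and Pao, Y.-H. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Trans. Neural Networks*, 6(6), 1995.

Indyk, P. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

Mendelson, S. Learning without concentration. *J. ACM*, 62(3), 2015.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NIPS 20*, 2008.

Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. In *NIPS 21*, 2009.

Rudi, A. and Rosasco, L. Generalization properties of learning with random features. In *NIPS 30*, 2017.

Sohler, C. and Woodruff, D. P. Subspace embeddings for the $L_1$-norm with applications. In *STOC*, 2011.

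Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, T., Li, Y.-F., Mahdavi, M., Jin, R., and Zhou, Z.-H. Nyström method vs random Fourier features: A theoretical and empirical comparison. In *NIPS 25*, 2012.

## A. Proof of Lemma 4.1

Applying (1) to a unit vector gives $K\ge10$. By John's theorem, there is a Euclidean norm with $\|y\|\le|y|\le\sqrt N\|y\|$. The Gaussian distribution with $g(y)\sim N(0,|y|^2)$ is then $40\sqrt N$-calibrated.

Suppose $\|y\|\le\|Ty\|_p\le K\|y\|$, where $3/4\le p\le2$. Put $g(y)=\sum_i\vartheta_i(Ty)_i$, with i.i.d. $\vartheta_i$ of characteristic function $e^{-|t|^p}$. The series converges almost surely on a basis of $X$, and
$$\mathbb E\cos g(y)=\exp(-\|Ty\|_p^p).$$
For $\|y\|\ge1$, this gives $F(y)\ge(1-e^{-1})/2>1/4$. For $\|Ty\|_p\le160^{-7/3}$, inequality (2) with $s=160$ gives $\Pr\{|g(y)|>1/80\}\le1/80$, so $F(y)\le1/40$. Hence $g$ is $CK$-calibrated. This proves the upper bound on $\kappa$ and the claim about $\ell_p^N$.

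For the reverse bound we use Theorem 1.2 of Andoni et al. (2018). It states that if a finite-dimensional norm has a public-coin sketch of $s$ bits that distinguishes distances at most $r$ from distances greater than $Kr$ with probability $0.9$, then it embeds linearly into $\ell_{1-\epsilon}$ with distortion $O(sK/\epsilon)$, for $0<\epsilon<1/3$.

Let $g$ be $K$-calibrated and let $\zeta$ be uniform on $[0,1]$. Give each integer an independent fair bit, and map $x$ to the bit of $\lfloor g(x)+\zeta\rfloor$. Two points $x,x'$ receive different bits with probability $F(x-x')/2$. This is at most $1/80$ at distances up to $1/K$, and at least $1/8$ at distances above $1$. A constant number of repetitions gives the required sketch. Take $\epsilon=1/4$. □

## B. Proof of Lemma 4.2

It suffices to obtain (3) with $b/2$ in place of $b$ and without the atom at zero. We then replace $Y$ by $0$ with probability $1/2$.

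Suppose that no pair of laws for $x$ and $Y$ has this property. These pairs form a weakly compact convex set. The payoff
$$\mathbb E(1-\cos g(x))-\tfrac b2\,\mathbb E(1-\cos g(Y))$$
is continuous and affine in the pair, and affine in the law of $g$. By the minimax theorem (Fan, 1953), some finitely supported law of $g$ has payoff at least $\delta/2$ against every pair. Put $\psi(y)=\mathbb E_g(1-\cos g(y))\in[0,2]$. Testing against point masses gives
$$\psi(x)\ge\delta/2\ \text{ for }\|x\|=1,\qquad\psi(y)\le4/b\ \text{ for }\|y\|\le\varepsilon .$$

Let $g'$ be the sum of a Poisson number, with mean $2/\delta$, of independent copies of $g$ with independent random signs. Then $\mathbb E\cos g'(y)=\exp(-2\psi(y)/\delta)$. For unit $x$ we get $\mathbb E\,w(g'(x))\ge(1-e^{-1})/2>1/4$. The same holds for longer vectors by monotonicity.

For $\|y\|\le\varepsilon$ we get $\mathbb E(1-\cos g'(y))\le8/(\delta b)=1/160$. By (2), it follows that $\Pr\{|g'(y)|>1/80\}\le1/80$ for $\|y\|\le\varepsilon/160$, and so $\mathbb E\,w(g'(y))\le1/40$ there. Thus $g'$ is calibrated with $K=160/\varepsilon=0.8\kappa$, a contradiction. □

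## C. Proof of Lemma 4.3

Let $W=\Phi(z+U+Y_1+\dots+Y_A)$, and let $\bar\mu$ be its law. For every $i\le A$, the conditional law of $W$ given $Y_i=y$ is $\mu_{z+y}$. Using a countable family of halfspaces, choose a closed halfspace $S(y)$ measurably so that
$$\mu_{z+y}(S(y))-\bar\mu(S(y))\ge\tfrac12\Delta(\mu_{z+y},\bar\mu).$$
Put $\pi(v)=\Pr\{v\in S(Y)\}$. Then $\mathbb E\,\bar\mu(S(Y))=\mathbb E\,\pi(W)$, so
$$\tfrac12\mathbb E\,\Delta(\mu_{z+Y},\bar\mu)\le\mathbb E\Big[\frac1A\sum_{i=1}^A\mathbf 1\{W\in S(Y_i)\}-\pi(W)\Big]\le\mathbb E\sup_{v\in\mathbb R^k}\Big[\frac1A\sum_{i=1}^A\mathbf 1\{v\in S(Y_i)\}-\pi(v)\Big].$$
For fixed $v$, the condition $v\in S(y)$ is a linear inequality in the $k+1$ parameters of $S(y)$. The VC inequality therefore bounds the right side by $C\sqrt{k/A}$.

The atom at zero gives $\Delta(\mu_z,\bar\mu)\le2\,\mathbb E\,\Delta(\mu_{z+Y},\bar\mu)$. The triangle inequality completes the proof. □

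## D. Proof of Lemma 4.4

We first solve a one-dimensional selection problem. Let $\mathcal F(M,J)$ consist of the functions $f:\mathbb Z\to[0,1]$ that vanish outside $\{1,\dots,M\}$, have maximum $1$, and whose sets $\{f>t\}$, $t\ge0$, are unions of at most $J$ intervals.

**Lemma D.1.** *To each $f\in\mathcal F(M,J)$ one can assign a probability vector $p_f$ supported on $\{f>0\}$ so that*
$$\|p_f-p_{f'}\|_1\le C\,8^{\log^*M}\log(2J)\,\|f-f'\|_\infty .$$

*Proof.* We use induction on $M$, and write $L(M)$ for the Lipschitz constant obtained. For $M\le2$, take $p_f\propto f$. This gives $L(M)\le4$.

Let $M\ge3$ and $M'=\lfloor\log_2M\rfloor+1<M$. For an integer interval $I$, let $I^+$ be $I$ extended by $|I|$ points on each side, and put
$$s(I)=\min\Big\{\min_If,\ \max_{I^+}f-\min_{I^+}f\Big\}.$$
For $1\le j\le M'$, let $\ell_j=2^{j-1}$. For $a\in\ell_j\mathbb Z$, define
$$G_j(a)=\max\{s(I):a\in I,\ |I|=\ell_j\},\qquad Q(j)=\max_aG_j(a).$$
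Every interval of length $\ell_j$ meets $\ell_j\mathbb Z$, so $Q(j)=\max_{|I|=\ell_j}s(I)$. All these quantities are 2-Lipschitz in $f$. They have three properties.

1. *$\max_jQ(j)\ge1/2$.* Let $O$ be the component of $\{f>1/2\}$ that contains a maximizer of $f$. Choose $j$ with $\ell_j\le|O|<2\ell_j$, and an interval $I\subseteq O$ of length $\ell_j$. Then $I^+$ contains $O$ and its two neighbors, so $s(I)\ge1/2$.

2. *Each set $\{Q>t\}$, $t\ge0$, is a union of at most $J$ intervals.* If $s(I)>t$, then $I$ lies in a component $O$ of $\{f>t\}$. Every interval $I'$ with $I\subseteq I'\subseteq O$ also has $s(I')>t$. So each component contributes an interval of indices $j$.

3. *$\sum_aG_j(a)\le8J$.* Integrating over level sets shows that $f$ has total variation at most $2J$. The value $G_j(a)$ is at most the variation of $f$ on $[a-2\ell_j,a+2\ell_j]$. Each pair of adjacent integers lies in four such windows.

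By properties 1 and 2, the function $\tilde f=\min\{1,(4Q-1)_+\}$, extended by zero, lies in $\mathcal F(M',J)$. Draw $j$ from $p_{\tilde f}$, so that $Q(j)>1/4$. Then draw $a$ with probability proportional to $G_j(a)^\lambda$, where $\lambda=1+\ln(64J)$. Let $p_f$ be the law of $a$. It is supported on $\{f>0\}$ because $G_j(a)\le f(a)$.

Suppose that $j$ has positive probability under both $f$ and $f'$. Let $G$ move along the segment from $G_j$ to $G'_j$. Throughout, $\max G\ge1/8$ and $\sum G\le8J$. By Hölder's inequality,
$$\frac{\sum G^{\lambda-1}}{\sum G^\lambda}\le\Big(\frac{\sum G}{\sum G^\lambda}\Big)^{1/(\lambda-1)}\le(8J\cdot8^\lambda)^{1/(\lambda-1)}=8e .$$
Hence the derivative of $G^\lambda/\sum G^\lambda$ along the segment has $\ell_1$ norm at most $16e\lambda\|G_j-G_j'\|_\infty\le32e\lambda\|f-f'\|_\infty$.

Since $\|\tilde f-\tilde f'\|_\infty\le8\|f-f'\|_\infty$, we obtain $L(M)\le8L(M')+32e\lambda$. The recursion ends after $\log^*M+O(1)$ steps. □

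*Proof of Lemma 4.4.* By the VC inequality, each $\mu_i$ is within $\eta/2$ of the uniform law $\hat\mu_i$ on a list of $n_1\le Ck/\eta^2$ points. Likewise, each $\hat\mu_i$ is within $\theta$ of the uniform law on a list of $n_0\le Ck$ points. Encode a list of $n_0$ points by a vector $u\in\mathbb R^v$, where $v=kn_0$. Let $c_i(u)$ be the $\Delta$-distance from its uniform law to $\hat\mu_i$. Then
$$\min c_i\le\theta,\qquad\|c_i-c_j\|_\infty\le\Delta(\mu_i,\mu_j)+\eta .$$

Form the matrix with columns $(1,y)\in\mathbb R^{k+1}$, where $y$ runs over the $n_0+n_1$ points of the two lists. The signs of its minors determine its oriented matroid, and hence the subsets cut out by halfspaces (Björner et al., 1999, Chapter 3). They therefore determine $c_i(u)$. There are at most $(n_0+n_1+k+1)^{k+1}$ minors, each of degree at most $k+1$ in $u$.

The sign conditions of $S$ polynomials of degree at most $d$ in $v$ variables have at most $(CSd)^v$ connected components in total (Basu et al., 2005). So $\mathbb R^v$ splits into at most $J$ connected sets on which $c_i$ is constant, where
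$$\log(2J)\le Ck^3\log(k/\eta).$$
The same holds after fixing any initial coordinates.

We now select $u$ one coordinate at a time. For a prefix $u$, let $c_i(u)$ be the minimum of $c_i$ over all completions, and put
$$f_{i,u}(t)=\Big(1-\frac v\theta\big(c_i(u,t)-c_i(u)\big)\Big)_+ .$$
This function has maximum $1$. Each of the at most $J$ connected sets projects onto an interval of values of $t$. Hence the superlevel sets of $f_{i,u}$ are unions of at most $J$ intervals.

Over all $i\le M$, the endpoints of the projected intervals divide the line into at most $4JM+1$ points and open intervals. Every $f_{i,u}$ is constant on each piece. Choose one representative of each piece, depending on the prefix but not on $i$. Apply Lemma D.1 to the ordered representatives to draw the next coordinate. Let $p_i$ be the law of the final vector. It has finite support.

For a common prefix, $\|f_{i,u}-f_{j,u}\|_\infty\le(2v/\theta)\|c_i-c_j\|_\infty$. Summing over the $v$ steps gives (i) with the constant
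$$Cv^2\,8^{\log^*(4JM+1)}\log(2J)\le C\,8^{\log^*M}k^7\log^2(k/\eta).$$
Here we used $\log^*J\le\log^*(k/\eta)+C$ and $8^{\log^*t}\le C\log t$ for $t\ge2$.

Each step increases $c_i$ by less than $\theta/v$. Thus $c_i\le2\theta$ on the support of $p_i$. If the supports of $p_i$ and $p_j$ meet, then $\Delta(\mu_i,\mu_j)\le4\theta+\eta\le5\theta$. This proves (ii). □

## E. Proof of Theorem 4.5(c)

**Lemma E.1.** *Let $\|x\|=1$ and $\|y_1\|,\dots,\|y_m\|\le\min\{1/4,m^{-\alpha}\}$. Let $P$ consist of $m$ copies of $x$ and the points $y_i$, and let $h\in H$ satisfy $h(x)=1$. Then $P\in\mathcal P_\alpha$, and $\|f-h\|_P\ge1/6$ for every $f$ with $f(x)^2\le\frac1m\sum_if(y_i)^2$.*

*Proof.* Approximation by multiples of the indicator of $x$ gives $d_j\le m^{-\alpha}$ for $j\ge1$. Also $d_j=0$ for $j>m$. So $P\in\mathcal P_\alpha$.

If $f(x)\le1/2$, the error on the first half of the data is at least $1/2$. Otherwise $f$ has root mean square at least $1/2$ on the second half, where $|h|\le1/4$. In both cases $\|f-h\|_P\ge1/(4\sqrt2)>1/6$. □

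Take $x,Y$ from Lemma 4.2, and let $Y_1,\dots,Y_m$ be i.i.d. copies of $Y$, independent of $x$. Fix a space $V$ of linear functions with $\dim V\le k$. Put $Q(f)=\frac1m\sum_if(Y_i)^2$ and $t=\sqrt{\delta/(5b)}$.

Take $m=Ck$. By the VC inequality, with probability at least $0.99$, the frequency and the probability of the event $|f(Y)|>t$ differ by at most $t^2$ for all $f\in V$. Condition on such a sample.

If $Q(f)\le t^4$, then $\Pr\{|f(Y)|>t\}\le2t^2$, so $\mathbb E(1-\cos f(Y))\le5t^2$. By (3), $\mathbb E(1-\cos f(x))\le2\delta$. The same applies to $sf$ for $|s|\le1$. Hence (2) gives
$$\Pr_x\{|f(x)|>2\}\le4\delta\quad\text{whenever }f\in V,\ Q(f)\le t^4.\tag{10}$$

For $\zeta>0$, let $\Gamma$ be a standard Gaussian vector in $V$ for the positive definite form $Q_\zeta=Q+\zeta|\cdot|^2$. Put $S=2\sqrt{k/\delta}/t^2$. By Markov's inequality, $Q(2\Gamma/S)\le t^4$ with probability at least $1-\delta$. So (10) gives $\Pr\{|\Gamma(x)|>S\}\le5\delta$.

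Given $x$, the variable $\Gamma(x)$ is centered Gaussian with standard deviation $\sigma_\zeta(x)=\max\{f(x):f\in V,\ Q_\zeta(f)\le1\}$. Its absolute value exceeds that standard deviation with probability more than $1/4$ whenever the latter is positive. Hence $\Pr\{\sigma_\zeta(x)>S\}\le20\delta=0.02$. The function $\sigma_\zeta$ increases as $\zeta\downarrow0$. Therefore, with probability at least $0.98$ over $x$,
$$f(x)^2\le S^2Q(f)=\frac1m\sum_if(SY_i)^2\quad\text{for all }f\in V.$$

Finally, $\|SY_i\|\le C\sqrt k/\kappa\le\min\{1/4,m^{-\alpha}\}$ by the assumption on $\kappa$. Lemma E.1 with $y_i=SY_i$ gives error at least $1/6$ with probability at least $0.97$. The law of the data does not depend on $V$, so Fubini's theorem completes the proof. □

## F. Proof of Proposition 4.9

By Dvoretzky's theorem, for every $n$ and all $N$ large enough in terms of $n$, the space $X$ contains linearly independent unit vectors $v_1,\dots,v_n$ with $\|\sum_ia_iv_i\|\le2|a|$. Then $\sum_ih(v_i)^2\le4$ for every $h\in H$.

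Let $x$ be uniform on these vectors. Let $Y$ be $0$ with probability $1/2$, and otherwise a copy of $x$. Apply Lemma 4.3 with $U=0$, $z=0$ and $A=Ck$. By Markov's inequality, $\Delta(\mu_0,\mu_x)\le7\theta$ with probability at least $0.99$.

Draw the clusters $Z_1,\dots,Z_m$ and $x+Z_1',\dots,x+Z_m'$. Since $\alpha<1/2$, we can choose $m\ge Ck$ so large that
$$\rho:=\sqrt{2A/m}\le\min\{1/6,(2m)^{-\alpha}\}.$$
Step (iv) of Theorem 4.7 shows that, with probability at least $0.98$, every halfspace classifier has error at least $0.45$.

Now choose $n$ so large that, with probability at least $0.99$, no vector $v_i$ is drawn twice in the whole construction. On that event the clusters are disjoint, and the Cauchy–Schwarz inequality gives
$$\frac1{2m}\sum_{i=1}^m\big(h(Z_i)^2+h(Z_i')^2\big)\le\frac{4A}{2m}=\rho^2\quad\text{for all }h\in H.$$
Thus every $h\in H$ is within $\rho$ in $L_2(P)$ of the function that equals $0$ on the first cluster and $h(x)$ on the second. The proof of Theorem 4.5(b) now applies without change. □
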